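# A max–min expression of Whittle's index for Markovian bandits with arbitrary costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restless bandits model the sharing of a scarce resource among randomly evolving projects, and Whittle's index is the standard tool for prioritizing them. For average-cost bandits with finite or infinite transition rates, Ayesta, Gupta and Verloop wrote the index as a ratio of steady-state differences. Their result requires that threshold policies are optimal, that the bandit is indexable, and that the ratio is monotone. All three properties depend on the cost function.

Our main result replaces them by two conditions that do not involve the cost. Under these conditions the bandit is indexable, and its index is the saddle value of the steady-state ratio: a maximum over the actions below the state and a minimum over the actions above it. This gives the index, for arbitrary non-convex and non-monotone costs, of birth-and-death queues with monotone rates, of a machine repairman model, and of a flow under impulse control. For a second class of bandits, defined by jump sizes, we prove that monotonicity of the steady-state quantities already implies threshold optimality and indexability. One jump of size two makes this implication false.

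**Keywords:** restless bandits, Whittle index, indexability, impulse control.

## 1 Introduction

Many sequential allocation problems are Markov decision processes whose state space is a product of small components. Dynamic programming is then too expensive, and one looks for rules that can be computed one component at a time. In the multi-armed bandit problem, where unselected components do not move, Gittins [9] found an optimal rule of this kind. His index is a maximum of ratios, and the formula is valid for every reward function.

In the restless multi-armed bandit problem (RMABP) of Whittle [18], unselected bandits move as well. Whittle relaxed the resource constraint and defined the index of a state as the subsidy at which the optimal action in that state changes. This requires a property called *indexability*. Proving it, and finding the index, usually relies on structure in the costs, such as convexity.

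Ayesta, Gupta and Verloop [3] gave a general expression for one-dimensional bandits with finite or infinite transition rates. Let $T_n$ and $F_n$ be the steady-state cost and resource usage of the policy that is passive exactly in the states $0,\dots,n$, and put

$$\rho_n=\frac{T_n-T_{n-1}}{F_n-F_{n-1}}. \tag{1}$$

Their main result [3, Proposition 3] identifies $\rho_n$ as Whittle's index if threshold policies are optimal, the bandit is indexable, and $\rho_n$ is monotone. Indexability is deduced there from threshold optimality when $F_n$ is strictly increasing. When these hypotheses fail, the index is left to a search algorithm.

In this paper we obtain the index without these three hypotheses.

- **Arbitrary costs (Theorem 1).** Suppose that $F_n$ is strictly increasing, and that making a state passive moves stationary mass from the states below it to the states above it. Then the bandit is indexable, and its index has a max–min expression of which (1) is one term. Optimal policies need not be of threshold type.
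- **Monotone ratio (Theorem 2).** Suppose instead that the passive action moves up by single steps and the active action moves down by single steps. Under Whittle's original constraint, monotonicity of $F_n$ and $\rho_n$ then implies both threshold optimality and indexability.
- **Limits (Proposition 2).** Some condition on the dynamics is needed. There is an irreducible three-state bandit with $F_n$ and $\rho_n$ strictly increasing that is not indexable.

### 1.1 Related literature

A survey of the RMABP is given in [15]. For birth-and-death bandits, expression (1) appears in Larrañaga, Ayesta and Verloop [12], also under a threshold hypothesis. For queues, threshold structure is typically derived from convexity of the holding cost. Examples are admission control [13], routing [2], and abandonments [11].

The closest general theory is Niño-Mora's method of partial conservation laws [13, 14]. It postulates a family of policies and verifies that the candidate indices are monotone. It also verifies that the *marginal workloads* are positive for every policy of the family in every state. The recent extension [16] to real state spaces under the average criterion keeps this positivity as a hypothesis. Under further monotonicity conditions, [13, 14] write the index as a maximum or a minimum of marginal ratios over the family.

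We use Niño-Mora's marginal quantities, and the idea that positive workloads lead to indexability is his. What is new here is the saddle formula, and the fact that in our two classes the single sequence $F_n$ replaces the two-parameter family of workload conditions.

Indexability for general costs is known for small discount factors and for bandits with restarts [1]. Machine maintenance is treated in [7], and bandits in which each action moves in only one direction in [6]. A given finite instance can be tested numerically by the algorithm of Gast, Gaujal and Khun [4], whose definition of indexability we follow. Max–min expressions of slopes are familiar from isotonic regression [17]. Section 5.1 shows, however, that Whittle's index is not the isotonic regression of (1).

## 2 Model description

An RMABP consists of several independent bandits coupled by a constraint on their total resource usage. The index of a bandit depends only on its own data, so we describe one bandit.

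Its state space is $E=\{0,\dots,N\}$, where $1\le N\le\infty$ and $N=\infty$ means $E=\mathbb N$. Intervals always denote sets of states. In state $x$ the controller chooses the passive action $a=0$ or the active action $a=1$. There are two possibilities.

- **Finite rates**, marked by $t^a(x)=1$. The bandit jumps to $y\ne x$ at rate $q^a(x,y)$. It incurs cost at rate $c^a(x)$ and uses resource at rate $f^a(x)$.
- **An impulse**, marked by $t^a(x)=0$. The bandit jumps at once to $y\neq x$ with probability $q^a(x,y)$, and $c^a(x)$, $f^a(x)$ are expected lump amounts.

Whittle's original constraint corresponds to $f^0=t^0$ and $f^1=0$. We call this the *classical case*.

We write $Q^ah(x)=\sum_yq^a(x,y)(h(y)-h(x))$. As in [3], $c$ and $f$ are polynomially bounded. We assume the same of $x\mapsto\sum_yq^a(x,y)(1+y)^m$ for each $m\geq0$. The letter $r$ denotes an arbitrary polynomially bounded pair of functions $(r^0,r^1)$.

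A policy is identified with its passive set $X\subseteq E$. We let $r^X$ equal $r^0$ on $X$ and $r^1$ elsewhere, and define $Q^X$ likewise. *Threshold $n$* is the policy $[0,n]$, and threshold $-1$ is the all-active policy. Thresholds of the opposite type are handled by renaming the actions.

Let $Y$ be the chain with generator $Q^X$. In $Y$ an impulse lasts one unit of time on average, and real time is measured by $\int t^X(Y_s)\,ds$. We call $X$ *stable* if some state $z$ is reached from every state, its hitting time $\sigma_z$ satisfies

$$x\mapsto \mathbb E_x\int_0^{\sigma_z}(1+Y_s)^m\,ds\quad\text{is polynomially bounded for every }m\ge 0, \tag{2}$$

and $t^X$ is not identically zero on the recurrent class.

A stable policy has an invariant measure $\pi^X$ with finite moments. We write $\pi^X(r)=\sum_x\pi^X(x)r^X(x)$ and normalize by $\pi^X(t)=1$. Thus $\pi^X(x)$ is the fraction of time spent in $x$, or the frequency of impulses in $x$. In particular $T_n=\pi^{[0,n]}(c)$ and $F_n=\pi^{[0,n]}(f)$ for $n\ge-1$.

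In (2) one may replace $z$ by any recurrent state. Let $h$ be polynomially bounded, and let $\sigma$ be the entrance time of a set that contains a recurrent state. Then

$$\pi^X(Qh)=0,\qquad h(x)=\mathbb E_xh(Y_\sigma)-\mathbb E_x\int_0^\sigma Q^Xh(Y_s)\,ds. \tag{3}$$

The first identity follows from Fubini's theorem. The second is Dynkin's formula, which applies because (2) makes the expected total variation of $h(Y)$ on $[0,\sigma]$ finite.

**Assumption 1.** The all-active policy is stable. Changing a stable policy in one state gives a stable policy. Any two stable policies have a common recurrent state.

## 3 Lagrangian relaxation and Whittle's index policy

Imposing the resource constraint only on average, with multiplier $W$, separates the RMABP into one problem per bandit:

$$\text{minimize }\ \pi^X(c)-W\pi^X(f)\ \text{ over stable policies }X.$$

Whittle's policy gives priority to the bandits whose current states have the largest index, defined next.

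### 3.1 Indexability and Whittle's index

Let $X$ be stable and $g=\pi^X(r)$. The *bias* $h(x)=\mathbb E_x\int_0^{\sigma_z}(r^X-gt^X)(Y_s)\,ds$ solves the Poisson equation $r^X-gt^X+Q^Xh=0$. By (3) it is the only polynomially bounded solution, up to a constant. The *slack of $r$ under $X$* is

$$\delta^a=r^a-gt^a+Q^ah,\qquad a=0,1. \tag{4}$$

It is linear in $r$ and satisfies $\delta^X=0$. By (3), every stable $X'$ satisfies

$$\pi^{X'}(r)-\pi^X(r)=\pi^{X'}(\delta). \tag{5}$$

**Definition 1.** A stable policy is *optimal at $W$* if its slack for $r=c-Wf$ is nonnegative.

This is the average-cost optimality equation. By (5), an optimal policy solves the relaxed problem, and every other solution uses actions of zero slack on its recurrent class. When all policies are irreducible, the two notions therefore agree. Otherwise, Definition 1 also determines the action in transient states, as in [4].

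**Definition 2.** The bandit is *indexable*, with *Whittle's index* $W(x)\in[-\infty,\infty]$, if an optimal policy exists at every real $W$, and every such policy is active in $x$ when $W<W(x)$ and passive in $x$ when $W>W(x)$.

**Assumption 2.** An optimal policy exists at every real $W$.

The following facts are standard in spirit. All proofs are in the appendices.

**Lemma 1.**

(a) Under Assumption 1, all policies that are optimal at the same $W$ have the same slack.

(b) Suppose that a state $z$ with $t^0(z)=t^1(z)=1$ is reached under every policy, and that the bounds in (2) are uniform over policies. Then Assumptions 1 and 2 hold for every cost.

For $N<\infty$, part (b) only asks that such a state $z$ be accessible from every state under every policy.

### 3.2 Expression of Whittle's index

For a stable policy $S$ and a state $x\notin S$, let $M_{S,x}(r)=\delta^0(x)$, where $\delta$ is the slack of $r$ under $S$. Up to sign conventions, $M_{S,x}(c)$ and $M_{S,x}(f)$ are the marginal cost and marginal workload of [13, 14]. By (5),

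$$\pi^{S\cup\{x\}}(r)-\pi^S(r)=\pi^{S\cup\{x\}}(x)\,M_{S,x}(r). \tag{6}$$

Put $\rho(S,x)=M_{S,x}(c)/M_{S,x}(f)$. Whenever $x$ is recurrent under $S\cup\{x\}$, this is the steady-state ratio

$$\rho(S,x)=\frac{\pi^{S\cup\{x\}}(c)-\pi^S(c)}{\pi^{S\cup\{x\}}(f)-\pi^S(f)}. \tag{7}$$

In particular $\rho_n=\rho([0,n-1],n)$.

**Definition 3.** The bandit is *single crossing* if, for all stable $S$ and all $x\notin S$,

$$r^S\le0\text{ on }[0,x]\ \text{ and }\ r^S\ge0\text{ on }[x+1,N]\quad\Longrightarrow\quad M_{S,x}(r)\ge r^0(x). \tag{8}$$

This is a property of the dynamics alone. If $x$ is recurrent under $S\cup\{x\}$, then by (6) it says exactly that

$$\pi^{S\cup\{x\}}(y)\le\pi^S(y)\ \text{ for }y<x,\qquad \pi^{S\cup\{x\}}(y)\ge\pi^S(y)\ \text{ for }y>x. \tag{9}$$

We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that the bandit is single crossing and that $F_n$ is strictly increasing. Then $M_{S,x}(f)>0$ for all stable $S$ and $x\notin S$, and the following hold.

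(a) The bandit is indexable, and

$$W(x)=\max_{A\subseteq[0,x-1]}\ \inf_{B\subseteq[x+1,N]}\rho(A\cup B,x)=\inf_{B\subseteq[x+1,N]}\ \max_{A\subseteq[0,x-1]}\rho(A\cup B,x), \tag{10}$$

where $B$ ranges over stable policies.

(b) For every $x$,

$$\inf_{n\ge x}\rho_n\ \le\ W(x)\ \le\ \max_{n\le x}\rho_n. \tag{11}$$

(c) If $\rho_n$ is nondecreasing, then $W(n)=\rho_n$ for all $n$, and the threshold policy $\{x:\rho_x<W\}$ is optimal at every $W$.

The two sides of $x$ play opposite roles in (10). Better control below $x$ favors the active action, which leads there. Better control above $x$ favors the passive action.

Expression (1) is the term $A=[0,x-1]$, $B=\emptyset$. By (11), it remains exact at every state $x$ with $\rho_i\le\rho_x\le\rho_j$ for $i<x<j$, even if the sequence is not monotone.

We next give conditions on the rates that imply single crossing. We say that a bandit has *memoryless descents* if it has the following form. Under action $a$ it moves from $x$ to $x+1$ at rate $\lambda^a(x)$, makes no longer upward jumps, and jumps down at total rate $\mu^a(x)$. For an impulse these rates are probabilities. A downward jump from $x$ lands in $y<x$ with probability

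$$(1-s_y)\prod_{y<i<x}s_i,$$

where $s_0=0$ and the numbers $s_i\in[0,1]$ do not depend on the action. We have $\mu^a(0)=0$, and $\lambda^a(N)=0$ if $N<\infty$.

Taking $s_i=0$ gives birth-and-death bandits. Taking $s_i=1$ for $i\ge1$ gives resets to zero, and $s_i=i/(i+1)$ gives a uniform landing state. Put $\nu^a(x)=\mu^a(x)+s_x\lambda^a(x)$.

**Proposition 1.** Consider a bandit with memoryless descents and $\mu^1(x)>0$ for $x\ge1$. Suppose that in each state at most one action is an impulse, and

$$\lambda^1t^0\le\lambda^0t^1,\qquad \nu^0t^1\le\nu^1t^0. \tag{12}$$

Then the bandit is single crossing. If in addition $\lambda^1\equiv0$, then (10) reduces to

$$W(x)=\max_{0\le i\le x}\ \inf_{x\le j\le N}\ \rho\big([0,i-1]\cup[x+1,j],\,x\big), \tag{13}$$

where $j=\infty$ is allowed only if the all-passive policy is stable.

For a birth-and-death bandit with finite rates, (12) says that activation does not increase the birth rate and does not decrease the death rate.

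**Remark 1.** The condition on $F_n$ cannot be dropped. Suppose that a single-crossing bandit satisfies Assumption 1, that $n$ is recurrent under threshold $n$, and that $F_n\le F_{n-1}$. Then some cost makes the bandit non-indexable.

**Remark 2.** For finite $N$ and finite rates, Theorem 1 also holds under a discount rate $\beta>0$. The slack is then $r^a+(Q^a-\beta)h$ with $h=(\beta-Q^X)^{-1}r^X$. The condition on $F_n$ becomes $M_{[0,n-1],n}(f)>0$ for all $n$, and $\rho_n$ means $\rho([0,n-1],n)$. Birth-and-death bandits satisfying (12) are single crossing for every $\beta$.

## 4 Threshold policies

Theorem 1(c) shows that threshold optimality need not be proved separately for single-crossing bandits. The same is true for a second class, in which the two actions need not be ordered:

$$\begin{aligned}&q^0(x,y)=0\ \text{ for }y>x+1, &\quad& q^0(x,x+1)>0\ \text{ for }x<N,\\ &q^1(x,y)=0\ \text{ for }y<x-1, && q^1(x,x-1)>0\ \text{ for }x>0.\end{aligned} \tag{14}$$

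Passive downward jumps and active upward jumps are unrestricted. The class contains every birth-and-death bandit with positive rates.

**Theorem 2.** Consider the classical case, and let Assumption 1 and (14) hold.

(a) Suppose that $F_n$ is strictly increasing and $\rho_n$ is nondecreasing (strictly increasing if there are impulses). If $N=\infty$, suppose also that $\rho_n\to\infty$ or that the all-passive policy is stable. Then the threshold policy $\{x:\rho_x\le W\}$ is optimal at every $W$, the bandit is indexable, and $W(n)=\rho_n$.

(b) Conversely, if the bandit is indexable with a finite and strictly increasing index, then $F_n$ is strictly increasing and $W(n)=\rho_n$.

Neither bound on the jump sizes in (14) can be raised.

**Proposition 2.** In the classical case there is a three-state bandit with finite rates, irreducible under every policy, such that $F_n$ and $\rho_n$ are strictly increasing and the bandit is not indexable. Its only jump of size greater than one is an active downward jump of size two. There is another such bandit whose only long jump is a passive upward jump of size two.

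**Remark 3.** A variant of this example satisfies condition (i) of [3, Proposition 1], so that threshold policies minimize the average cost at every $W$. It has $F_n$ and $\rho_n$ strictly increasing, but it is not indexable in the sense of Definition 2. The failure occurs in a transient state, where the average cost alone does not determine the action.

## 5 Applications: finite transition rates

### 5.1 Queues with general holding costs

Consider a queue with arrival rates $\lambda^a(x)$ and departure rates $\mu^a(x)$, in the classical case. Activation may add a server, divert arrivals, or do both. Departures may include abandonments.

**Proposition 3.** Suppose that $\lambda^1\le\lambda^0$ and $\mu^0\le\mu^1$, that each $\lambda^a$ is nonincreasing, and that each $\mu^a$ is nondecreasing. Suppose that $\mu^0(1)>0$ and $\lambda^0(x)>0$ for $x<N$. If $N=\infty$, suppose that $\lambda^0(x)<\mu^0(x)$ for some $x$. Then the queue is indexable for every polynomially bounded cost, and its index is (10).

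No concavity of the rates is needed. The cost may be, for instance, concave or the indicator that the queue exceeds a target.

As an illustration, take $N=2$, arrival rate $1$, and departure rate $1$ when passive and $2$ when active. Let the cost be $\mathbf 1_{\{x\ge1\}}$ under both actions. The values of $\rho(A\cup B,1)$ are:

| | $B=\emptyset$ | $B=\{2\}$ |
|---|---|---|
| $A=\{0\}$ | $3/4$ | $2/3$ |
| $A=\emptyset$ | $3/7$ | $2/5$ |

Hence $W(1)=2/3$, which is neither the largest nor the smallest entry. The full index is $(0,\,2/3,\,2/5)$. Expression (1) gives $(0,\,3/4,\,1/3)$, and optimizing over threshold policies only gives the pooled values $(0,\,5/9,\,5/9)$. For $2/5<W<2/3$ the optimal passive set is $\{0,2\}$.

### 5.2 Machine repairman problem

In the model of [3, Section 5.1], an unattended machine deteriorates from $x$ to $x+1$ at rate $\lambda(x)$, which is positive for $x<N$. From $x\ge1$ it breaks down and returns to state $0$ at rate $\psi(x)$. Under repair it returns to $0$ at rate $\eta(x)$. We take the classical case, and assume either that $N<\infty$ and $\psi(N)>0$, or that $\sup\lambda<\infty$ and $\inf_{x\ge1}\psi(x)>0$.

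**Proposition 4.** If $\eta$ is nondecreasing and $\eta(x)\ge\lambda(x)+\psi(x)$ for $x\ge1$, then the machine is indexable for all polynomially bounded deterioration, breakdown and repair costs. Its index is (13).

The rate condition holds with equality under the normalization $\eta=\lambda+\psi=1$ of the discrete-time model in [7]. Here the repair rate may depend on the state, and the ratio (1) need not be monotone.

## 6 Applications: infinite transition rates

We consider a randomized version of the congestion control model of [3, Section 6.1]. A flow in state $x\le N<\infty$ has window size $x+1$.

Under action $0$ the window grows at rate $\lambda(x)>0$ for $x<N$, and losses occur at rate $\psi(x)>0$ for $x\ge1$. Action $1$ forces an immediate loss if $x\ge1$, and suspends the flow if $x=0$. After a loss the state is uniform on $[0,x-1]$, so the window is halved on average. The resource is the window size: $f^0(x)=x+1$ and $f^1=0$.

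**Proposition 5.** The flow is indexable for every utility of the window size and every lump cost of a forced loss. Its index is (13).

This includes the step and sigmoidal utilities used for inelastic traffic.

## 7 Conclusions and future research

For single-crossing bandits, monotonicity of the cost-independent sequence $F_n$ gives indexability and the expression (10). When the ratio (1) is monotone as well, threshold optimality follows, both in this class and under (14).

Our conditions do not cover every model in [3]. The content delivery model and the flow with deterministic multiplicative decrease do not have memoryless descents. It would be useful to know which other jump distributions give single crossing, and whether (10) extends to partially ordered state spaces.

## Appendix A. Proofs of the general results

### A.1 Proof of Lemma 1

These are the usual comparison and policy improvement arguments; see [5, 10].

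(a) Let $X$ and $X'$ be optimal, with biases $h,h'$ and slacks $\delta,\delta'$. By (5) their average costs agree, so $Q^a(h'-h)=\delta'^a-\delta^a$. Hence $Q^X(h'-h)\ge0$ and $Q^{X'}(h'-h)\le0$.

Apply (3) under both policies, stopping at a common recurrent state $z$. The first inequality gives $h'-h\le(h'-h)(z)$, and the second gives the reverse. So $h'-h$ is constant and $\delta=\delta'$.

(b) Assumption 1 is immediate. Fix $r=c-Wf$. Let $g_X$ and $h_X$ be the average cost and bias of $X$, with $h_X(z)=0$. The cycle formula at $z$ gives

$$g_X=\frac{r^X(z)+\sum_yq^X(z,y)\,\mathbb E_y\int_0^{\sigma_z}r^X(Y_s)\,ds}{1+\sum_yq^X(z,y)\,\mathbb E_y\int_0^{\sigma_z}t^X(Y_s)\,ds}.$$

Thus $g_X$ is bounded, and $h_X$ is polynomially bounded uniformly in $X$.

If $X_k\to X$ pointwise, every limit point of $(g_{X_k},h_{X_k})$ solves the Poisson equation of $X$, by dominated convergence. It therefore equals $(g_X,h_X)$. So $g_X$ and $\sum_x2^{-x}h_X(x)$ are continuous on the compact space $\{0,1\}^E$. Among the minimizers of the first, choose a minimizer $X$ of the second.

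Suppose that its slack has $\delta^a(x)<0$, and let $X'$ be $X$ with action $a$ in $x$. By (5), $g_{X'}-g_X=\pi^{X'}(x)\delta^a(x)$. Minimality forces $\pi^{X'}(x)=0$, so $g_{X'}=g_X$ and $x\ne z$. Then (3), applied under $X'$, gives

$$h_{X'}(y)-h_X(y)=\delta^a(x)\,\mathbb E_y\int_0^{\sigma_z}\mathbf 1_{\{Y_s=x\}}\,ds\le0,$$

with strict inequality at $y=x$. This contradicts the choice of $X$. ∎

### A.2 Proof of Theorem 1

The functions $t$ and $Qh$ have zero slack under every stable policy. Consequently, if $k$ is the slack of $r$ under *any* stable policy, then

$$M_{S,x}(k)=M_{S,x}(r). \tag{15}$$

Note also that $M_{S,x}(r)-r^0(x)$ depends only on $r^S$.

We first record a sign relation. Let $y\notin S$, and let $k$ be the slack of $r$ under $S\cup\{y\}$. Then $k^0(y)=0$, and $k^S$ vanishes outside $y$. By (15),

$$M_{S,y}(r)=\omega\,k^1(y),\qquad\text{with }\omega<0\text{ independent of }r. \tag{16}$$

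Here $\omega$ is the value of $M_{S,y}$ on the indicator of the state–action pair $(y,1)$. It is nonpositive by (8). It is nonzero because $M_{S,y}$ takes the value $1$ on the indicator of $(y,0)$.

Write $d_y(r)=M_{[0,y-1],y}(r)$. The next lemma propagates signs from these quantities to all policies.

**Lemma 2.** Let $I$ be an interval with $d_y(r)\ge0$ for all $y\in I$. Let $x\in I$, and let $S$ be a stable policy with $x\notin S$ that differs from $[0,x-1]$ only inside $I$. Then $M_{S,x}(r)\ge d_x(r)$.

*Proof.* For $u\le v$ in $I$, put

$$P(u,v)=M_{[0,u-1],v}(r),\qquad R(u,v)=M_{[0,v]\setminus\{u\},u}(r).$$

We claim that $M_{S,x}(r)\ge d_x(r)$ holds as soon as

$$R(y,x-1)\ge0\ \text{ for all }y<x\text{ with }y\notin S,\qquad P(x,y)\ge0\ \text{ for all }y>x\text{ with }y\in S. \tag{17}$$

Indeed, let $k$ be the slack of $r$ under threshold $x-1$.

- At $x$ we have $k^1(x)=0$ and $k^0(x)=d_x(r)$.
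- For $y>x$ we have $k^1(y)=0$ and $k^0(y)=P(x,y)$.
- For $y<x$ we have $k^0(y)=0$. By (16), $R(y,x-1)\ge0$ implies $k^1(y)\le0$.

So (17) gives $k^S\le0$ on $[0,x]$ and $k^S\ge0$ above $x$. The claim follows from (8) and (15).

It remains to show that $P$ and $R$ are nonnegative. We use induction on $v-u$. For $u=v$ both equal $d_u(r)$. Let $u<v$.

For the pair $(S,x)=([0,u-1],v)$, condition (17) involves only $R(y,v-1)$ with $u\le y\le v-1$. These are nonnegative by induction, so $P(u,v)\ge d_v(r)\ge0$.

For the pair $([0,v]\setminus\{u\},u)$, it involves only $P(u,y)$ with $u<y\le v$. These are now known to be nonnegative, so $R(u,v)\ge d_u(r)\ge0$. ∎

*Positivity.* By (6), $F_n-F_{n-1}=\pi^{[0,n]}(n)\,d_n(f)$. Hence $\pi^{[0,n]}(n)>0$, $d_n(f)>0$, and $\rho_n=d_n(c)/d_n(f)$. Lemma 2 with $r=f$ and $I=E$ gives $M_{S,x}(f)\ge d_x(f)>0$.

*Part (a).* Fix $x$. Let $\underline W$ be the max–inf and $\overline W$ the inf–max in (10), so that $\underline W\le\overline W$. Let $X$ be optimal at a real $W$, with slack $\delta\ge0$. By (15),

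$$M_{S,x}(\delta)=\big(\rho(S,x)-W\big)\,M_{S,x}(f).$$

Suppose first that $x\notin X$. Put $A^*=X\cap[0,x-1]$, and let $S=A^*\cup B$ for any stable $B\subseteq[x+1,N]$. The policies $S$ and $X$ agree on $[0,x]$. So $\delta^S=0$ there, and $\delta^S\ge0$ elsewhere. By (8), $M_{S,x}(\delta)\ge\delta^0(x)\ge0$. Thus $\rho(A^*\cup B,x)\ge W$ for all $B$, and $W\le\underline W$.

Suppose next that $x\in X$, so that $\delta^0(x)=0$. Put $B^*=X\cap[x+1,N]$, which is stable by Assumption 1. Let $S=A\cup B^*$ for any $A\subseteq[0,x-1]$. Now $-\delta^S\le0$ on $[0,x]$ and $-\delta^S=0$ above $x$. By (8), $M_{S,x}(-\delta)\ge0$. Thus $\rho(A\cup B^*,x)\le W$ for all $A$, and $W\ge\overline W$.

By Assumption 2, every real $W$ falls in one of these two cases. So no real number lies strictly between $\underline W$ and $\overline W$, and they are equal. The two cases also show that every optimal policy is active in $x$ below this common value and passive in $x$ above it.

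*Part (b).* Let $w=\max_{n\le x}\rho_n$. Apply Lemma 2 to $r=wf-c$ and $I=[0,x]$. It gives $\rho(A,x)\le w$ for all $A\subseteq[0,x-1]$. Taking $B=\emptyset$ in (10) yields $W(x)\le w$.

Now let $w=\inf_{n\ge x}\rho_n$, which we may assume finite. Apply Lemma 2 to $r=c-wf$ and $I=[x,N]$. It gives $\rho([0,x-1]\cup B,x)\ge w$ for all $B$, so $W(x)\ge w$.

*Part (c).* By (11), $W(n)=\rho_n$. If $W$ is not one of the $\rho_n$, the only possible optimal policy is $\{x:\rho_x<W\}$. If $W=\rho_n$, this set is finite and is unchanged when $W$ is decreased slightly. Its slack is affine in $W$, so it is optimal at $\rho_n$ too. ∎

### A.3 Proof of Proposition 1

For a function $h$, define $H(0)=h(0)$ and $H(y)=(1-s_y)h(y)+s_yH(y-1)$. Consider a downward jump from any state above $y$, conditioned to land in $[0,y]$. The mean of $h$ at its landing state is $H(y)$.

Put $v_y=h(y+1)-H(y)$, with $v_{-1}=0$, and with $v_N=0$ if $N<\infty$. Since $H(y)-h(y)=-s_yv_{y-1}$, we obtain

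$$Q^ah(y)=\lambda^a(y)v_y-\nu^a(y)v_{y-1}. \tag{18}$$

Let $S$, $x$ and $r$ be as in (8). We may assume $r^0(x)=0$. Let $g$ and $h$ be the average and bias of $r$ under $S$, and write $m=M_{S,x}(r)$. Evaluating all coefficients at $x$, we have

$$m=-gt^0+\lambda^0v_x-\nu^0v_{x-1},\qquad 0=r^1-gt^1+\lambda^1v_x-\nu^1v_{x-1}.$$

Let $\kappa=\lambda^0\nu^1-\lambda^1\nu^0$. Then $\kappa\ge0$. This is clear from (12) for finite rates, while $t^1=0$ forces $\lambda^1=0$ and $t^0=0$ forces $\nu^0=0$. Eliminating $v_x$ or $v_{x-1}$ gives

$$\lambda^1m=-\lambda^0r^1+g(\lambda^0t^1-\lambda^1t^0)+\kappa v_{x-1}, \tag{19}$$

$$\nu^1m=-\nu^0r^1-g(\nu^1t^0-\nu^0t^1)+\kappa v_x. \tag{20}$$

Recall that $r^1(x)\le0$. By the signs of $r^S$, at least one of the following cases occurs.

*Case 1: $g\ge0$ and some recurrent state lies above $x$.* That state is reached from $0$, so $\lambda^S(y)>0$ for $y\le x$. The Poisson equation reads

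$$\lambda^S(y)v_y=gt^S(y)-r^S(y)+\nu^S(y)v_{y-1}.$$

By induction, $v_y\ge0$ for $y\le x$. Since $\lambda^1(x)>0$, equation (19) gives $m\ge0$.

*Case 2: $g\le0$ and some recurrent state lies in $[0,x]$.* Let $\sigma$ be the entrance time of $[0,x]$. If $x<N$, then (3) gives

$$v_x=\mathbb E_{x+1}\int_0^\sigma(r^S-gt^S)(Y_s)\,ds, \tag{21}$$

which is nonnegative. If $x=N$, then $v_x=0$. For $x\ge1$ we have $\nu^1(x)>0$, and (20) gives $m\ge0$. For $x=0$ we have directly $m=-gt^0+\lambda^0v_0\ge0$.

This proves single crossing.

Finally, let $\lambda^1\equiv0$ and let $r$ be arbitrary. Let $i\le x$ be the first active state of $S$, and let $[x+1,j]$ be the longest interval of this form contained in $S$. The recurrent class lies in $[0,i]$, so $g$ depends on $S$ only through $i$. The Poisson equation at $x$ then determines $v_{x-1}$. Formula (21) involves only the states in $[x+1,j+1]$. Hence $M_{S,x}$ depends on $S$ only through $(i,j)$, which gives (13). ∎

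### A.4 Proof of Theorem 2

*Passages.* For $0\le e<N$, let $U_e(\varphi)$ be the expected integral of $\varphi(Y)$ during the passive passage from $e$ to $e+1$. Let $D_e(\varphi)$ be the same for the active passage from $e+1$ to $e$. By (14), these passages stay in $[0,e]$ and $[e+1,N]$ respectively.

The quantity $U_e(\varphi)$ is finite. State $0$ is recurrent under the stable all-active policy, so $D_e(\varphi)$ is polynomially bounded in $e$ whenever $\varphi$ is polynomially bounded.

Put $p_{xj}=\sum_{y\le j}q^0(x,y)$ for $j<x$, and $p'_{xj}=\sum_{y>j}q^1(x,y)$ for $j\ge x$. Conditioning on the first jump gives

$$q^0(x,x+1)\,U_x(\varphi)=\varphi(x)+\sum_{0\le j<x}p_{xj}U_j(\varphi), \tag{22}$$

$$q^1(x,x-1)\,D_{x-1}(\varphi)=\varphi(x)+\sum_{x\le j<N}p'_{xj}D_j(\varphi). \tag{23}$$

Define $D_{-1}$ by (23) at $x=0$, with the coefficient on the left replaced by $1$, and put $U_{-1}=0$. If $N<\infty$, define $U_N$ by (22) in the same way, and put $D_N=0$. The cycle formula for regenerative processes [8, Chapter VI] gives, for every finite threshold $e\ge-1$,

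$$\pi^{[0,e]}(r)=\frac{U_e(r^0)+D_e(r^1)}{Z_e},\qquad Z_e=U_e(t^0)+D_e(t^1). \tag{24}$$

In particular $F_e=U_e(t^0)/Z_e$ and $F_{-1}=0$.

*Part (a).* Write $\Delta_j=F_j-F_{j-1}>0$. Strict monotonicity of $F$ gives $U_e(t^0)>0$ for $e\ge0$ and $D_e(t^1)>0$ for $e<N$.

Fix $W$ and write $\{x:\rho_x\le W\}=[0,n]$, possibly with $n=\infty$. This policy is stable by hypothesis. Let $\delta$ be its slack for $c-Wf$. Let $g_e$ be the average of $c-Wf$ under threshold $e$, so that $g_j-g_{j-1}=(\rho_j-W)\Delta_j$.

We have $\delta^0=0$ on $[0,n]$ and $\delta^1=0$ above $n$. Hence (5) and (24) give

$$\frac{U_e(\delta^0)}{Z_e}=\sum_{0\le j\le e}(\rho_j-W)^+\Delta_j,\qquad \frac{D_e(\delta^1)}{Z_e}=\sum_{j>e}(W-\rho_j)^+\Delta_j. \tag{25}$$

For $n=\infty$, the second identity uses $g_e\to g_\infty$, which we now check. The sequence $U_e(t^0)$ is not polynomially bounded. Otherwise $L(x)=\sum_{0\le j<x}U_j(t^0)$ would be polynomially bounded, and (22) would give $Q^0L=t^0$, contradicting (3) for the all-passive policy. Therefore $g_e-g_\infty=D_e(\delta^1)/Z_e$ tends to zero along a subsequence. Since $g_e$ is monotone, it converges to $g_\infty$.

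Define, for $e\ge0$ and for $-1\le e<N$ respectively,

$$\alpha_e=\frac{U_e(\delta^0)}{U_e(t^0)}=\frac{\sum_{j\le e}(\rho_j-W)^+\Delta_j}{F_e},\qquad \gamma_e=\frac{D_e(\delta^1)}{D_e(t^1)}=\frac{\sum_{j>e}(W-\rho_j)^+\Delta_j}{1-F_e}.$$

The $\alpha_e$ are running averages of a nonnegative nondecreasing sequence, so they are nonnegative and nondecreasing. The $\gamma_e$ are tail averages of a nonnegative nonincreasing sequence, with the remaining weight $1-\sup_jF_j$ placed on the value zero. So they are nonnegative and nonincreasing.

Apply (22) to $\delta^0$ and $t^0$, and (23) to $\delta^1$ and $t^1$. This yields

$$\delta^0(x)=t^0(x)\,\alpha_x+\sum_{0\le j<x}p_{xj}U_j(t^0)\,(\alpha_x-\alpha_j), \tag{26}$$

$$\delta^1(x)=t^1(x)\,\gamma_{x-1}+\sum_{x\le j<N}p'_{xj}D_j(t^1)\,(\gamma_{x-1}-\gamma_j). \tag{27}$$

Every term is nonnegative, so threshold $n$ is optimal.

If $\rho_x>W$, then $\alpha_x>0$, which gives $\delta^0(x)>0$ when $t^0(x)=1$. If $t^0(x)=0$, then $\rho$ is strictly increasing, so $\alpha_x>\alpha_j$ for all $j<x$. Some coefficient $p_{xj}U_j(t^0)$ is positive, by (22) and $U_x(t^0)>0$. So again $\delta^0(x)>0$.

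In the same way, $\rho_x<W$ gives $\gamma_{x-1}>0$, and also $\gamma_{x-1}>\gamma_j$ for $j\ge x$ when $\rho$ is strictly increasing. So (27) and (23) give $\delta^1(x)>0$.

By Lemma 1(a), every optimal policy has the slack $\delta$, and therefore avoids the actions on which $\delta$ is positive. This proves indexability with $W(x)=\rho_x$.

*Part (b).* Put $W(-1)=-\infty$, and $W(N+1)=\infty$ if $N<\infty$. For $W(n-1)<W<W(n)$, threshold $n-1$ is the only optimal policy. Its passive slack at $n$ equals $d_n(c)-Wd_n(f)$. This is strictly positive, since otherwise threshold $n$ would have the same slack and would also be optimal.

Slacks are affine in $W$, so thresholds $n-1$ and $n$ are both optimal at $W(n)$. By Lemma 1(a), $d_n(c)-W(n)d_n(f)=0$. It follows that $d_n(f)>0$. By (14), state $n$ is recurrent under threshold $n$. Hence (6) gives $F_n>F_{n-1}$ and $W(n)=\rho_n$. ∎

### A.5 Proof of Proposition 2

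Let $E=\{0,1,2\}$. Under both actions, the jumps $0\to1$, $1\to0$ and $1\to2$ have rate $1$. From state $2$, the passive action jumps to $1$ at rate $3$ and the active action jumps to $0$ at rate $3$. The stationary distribution is $(3,3,1)/7$ if state $2$ is passive, and $(6,3,1)/10$ if it is active.

Take $c^1=0$ and $c^0=(1,11,0)$. Then

$$(F_{-1},F_0,F_1,F_2)=\left(0,\tfrac35,\tfrac9{10},1\right),\qquad(\rho_0,\rho_1,\rho_2)=\left(1,11,\tfrac{87}7\right).$$

The relaxed cost of $X$ is $\sum_{x\in X}\pi^X(x)(c^0(x)-W)$.

At $W=1/2$, the policy $\{2\}$ has cost $-1/14$, while every policy that is active in $2$ has nonnegative cost. At $W=11$, the policy $\{0\}$ has cost $-6$, while every policy that is passive in $2$ has cost at least $-41/7>-6$. So state $2$ must be passive at $W=1/2$ and active at $W=11$, and the bandit is not indexable.

For the second bandit, reverse the order of the states and exchange the actions. This replaces $W$ by $-W$, $F_n$ by $1-F_{1-n}$, and $\rho_n$ by $-\rho_{2-n}$. ∎

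### A.6 Proofs of the remarks

*Remark 1.* By (6), $d_n(f)\le0$. Let $p$ be a polynomial that bounds the absolute values of the slacks of $f$ under thresholds $n-1$ and $n$. Put $c^1=p$ below $n$, $c^0=p$ above $n$, and $c=0$ on all other state–action pairs.

Under both thresholds, the slack of $c$ is $c$ itself. Hence threshold $n-1$ is optimal at $W=1$. By (16), threshold $n$ is optimal at $W=-1$. This contradicts indexability in state $n$.

*Remark 2.* The proof in A.2 uses linearity, (8), (15), the positivity of $d_n(f)$, and the fact that $M_{S,x}(r)-r^0(x)$ depends only on $r^S$. It therefore applies to the discounted slack. For a birth-and-death bandit,

$$M_{S,x}(r)=r^0(x)-r^1(x)+(\lambda^0-\lambda^1)(x)\,\big(h(x+1)-h(x)\big)+(\mu^1-\mu^0)(x)\,\big(h(x)-h(x-1)\big).$$

It suffices to check signs when $r^S=\mathbf 1_{\{y\}}$ and $r^0(x)=0$. Then $h(u)=h(y)\,\mathbb E_ue^{-\beta\sigma_y}$ is nondecreasing up to $y$ and nonincreasing afterwards. So $M_{S,x}(r)\ge0$ for $y>x$, and $M_{S,x}(r)\le0$ for $y<x$.

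For $y=x$, the discounted value of $r$ under $S\cup\{x\}$ is zero. At $x$ this value also equals $h(x)+(\beta-Q^{S\cup\{x\}})^{-1}(x,x)\,M_{S,x}(r)$. Hence $M_{S,x}(r)<0$.

*Remark 3.* Delete the active upward jumps from the first example in A.5. Then $F=(0,\frac12,\frac9{10},1)$ and $\rho=(1,\frac{17}2,\frac{87}7)$.

At $W=1/2$, the policy $\{2\}$ has average cost $0$ and bias $(0,0,-\frac16)$. The slacks of its unused actions are $(\frac12,\frac{31}3,\frac12)$. At $W=11$, the policy $\{0,1\}$ has average cost $-6$ and bias $(0,4,2)$, with corresponding slacks $(6,2,1)$. Both policies are optimal, so state $2$ again changes from passive to active.

## Appendix B. Proofs for the applications

In each case we check the hypotheses of Lemma 1(b) and Proposition 1, and show that $F_n$ is strictly increasing. Theorem 1 then applies.

### B.1 Queues: proof of Proposition 3

Proposition 1 applies with $s\equiv0$. For $N<\infty$, state $0$ is accessible under every policy. For $N=\infty$ and any policy, the passage from $e+1$ to $e$ spends in $y>e$ a mean time of at most

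$$\frac1{\mu^0(1)}\prod_{e<i<y}\frac{\lambda^0(i)}{\mu^0(i)}\le C\theta^{y-e},$$

for constants $C$ and $\theta<1$. So Lemma 1(b) applies with $z=0$.

For $0\le n<N$, formula (24) gives $F_n/(1-F_n)=U_n(1)/D_n(1)$, where

$$U_n(1)=\frac{1+\mu^0(n)U_{n-1}(1)}{\lambda^0(n)},\qquad D_n(1)=\sum_{1\le k\le N-n}\frac{\lambda^1(n+1)\cdots\lambda^1(n+k-1)}{\mu^1(n+1)\cdots\mu^1(n+k)}.$$

The first sequence is strictly increasing, by induction. The second is nonincreasing, term by term. Also $F_{-1}=0<F_0$, and $F_{N-1}<1=F_N$ if $N<\infty$. ∎

### B.2 Machine repairman problem: proof of Proposition 4

Take $s_i=1$ for $i\ge1$. Then $\lambda^1\equiv0$, and for $x\ge1$ we have $\nu^0=\lambda+\psi$ and $\nu^1=\eta$. So (12) holds.

If $N<\infty$, state $0$ is accessible under every policy. If $N=\infty$, resets occur at rate at least $\inf\psi$ and upward steps at rate at most $\sup\lambda$, under every policy. In both cases (2) holds uniformly with $z=0$.

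For $0\le n<N$, the quantity $F_n/(1-F_n)$ equals $\eta(n+1)$ times the mean passive passage time from $0$ to $n+1$. It is therefore strictly increasing. The end values are as in B.1. ∎

### B.3 Congestion control: proof of Proposition 5

Take $s_i=i/(i+1)$. We have $\lambda^1\equiv0$, $t^1(x)=0$ for $x\ge1$, and $\nu^a(0)=0$. So (12) holds. State $0$ has no impulse and is accessible under every policy.

Let $\pi$ be the invariant measure under threshold $n\ge0$. The numbers $v_0,\dots,v_{N-1}$ in (18) can be chosen freely, so $\pi(Qh)=0$ gives

$$\pi(y)\lambda(y)=\pi(y+1)\nu^0(y+1)\qquad\text{for }y<n.$$

No real time is spent above $n$. Thus $F_n$ is the mean of $y+1$ under a fixed positive measure restricted to $[0,n]$ and normalized. This mean is strictly increasing in $n$, and $F_0=1>0=F_{-1}$. ∎
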